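\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\TC}{\mathbf{TC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Contrasting Term by Term: A Simple Proof of\\ Symile's Total Correlation Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive objectives are usually justified as lower bounds on an information measure. For Symile, which contrasts any number of modalities at once, that measure is total correlation. Existing proofs of this bound, and of its two-modality predecessor InfoNCE, pass through a variational bound or a model for the position of the positive sample. We show that the theorem follows from one scalar inequality with four terms, whose means are the contrastive bound, the total correlation, $1$ and $-1$. The proof covers every number of modalities, batch size and scoring function, and needs no assumption on supports or moments. The same inequality identifies the optimal scoring functions, which gives short proofs that the bound closes and that optimal representations are sufficient statistics.
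\end{abstract}

\section{Introduction}

Contrastive learning trains a scoring function to pick out a matched sample from a batch of mismatched ones. With two modalities, the resulting objective bounds mutual information from below \cite{oord,poole}. Saporta, Puli, Goldstein and Ranganath \cite{symile} extended this guarantee to any number of modalities, with total correlation in place of mutual information. Their Symile objective rests on this result (Theorem~3.1 of \cite{symile}, stated in general as Theorem~B.1).

Their proof first uses two lemmas to equate the total correlation of a tuple with that of a batch. It then introduces a variational density, applies the Barber--Agakov inequality, and bounds the normalizer by a second inequality. Finally, it averages over a random index and shows that the index can be fixed again. Shorter arguments are known for InfoNCE and adapt to total correlation, but each keeps part of this apparatus.

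In this paper, we show that the apparatus can be dropped.

\paragraph{Methodological contributions.}
We prove the bound at full strength from two facts: $\log t\le t-1$, and $N$ identically distributed weights that sum to one each have mean $1/N$. Neither fact is new in this setting, and both occur within the proof of Poole et al.\ \cite{poole}. The contribution is a proof that consists of nothing else. It invokes no property of total correlation beyond its definition. Section~\ref{sec:related} compares it with the shortest earlier proofs we know.

\paragraph{Additional contributions.}
A second substitution in the same inequality gives the optimal scoring functions. From there we prove two statements that \cite{symile} treats only in part: that the bound closes as the batch grows, which is argued there informally, and sufficiency for every subset of modalities, which is written out there for subsets omitting one modality. The proof of the main theorem uses none of this.

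\section{Background and motivation}

This section fixes notation and then uses a small example to show what a proof has to use. The main text works with three modalities and their densities. The appendices treat $M$ modalities on arbitrary measurable spaces.

\subsection{Contrasting three modalities}

Let $(\x,\y,\z)$ have density $p$. Its total correlation \cite{watanabe} is
\[
\TC(\x,\y,\z)=\E_p\log r(\x,\y,\z),
\qquad
r(\x,\y,\z)=\frac{p(\x,\y,\z)}{p(\x)p(\y)p(\z)} .
\]
A batch consists of an anchor $\x$ and $N$ candidates $(\y_j,\z_j)$. The \emph{positive} candidate, at position $i$, is drawn jointly with $\x$. The entries of the \emph{negative} candidates are drawn independently from their marginals. Writing $r_j=r(\x,\y_j,\z_j)$, the batch density (Equation~4 of \cite{symile}) is
\begin{equation}\label{eq:batch}
p_i=p(\x,\y_i,\z_i)\prod_{j\ne i}p(\y_j)p(\z_j)=r_i\,q,
\qquad\text{where}\quad
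q=p(\x)\prod_{j=1}^N p(\y_j)p(\z_j).
\end{equation}
A real-valued scoring function $g$ defines softmax weights and a contrastive objective:
\[
s_j=\frac{\exp g(\x,\y_j,\z_j)}{\sum_{k=1}^N\exp g(\x,\y_k,\z_k)},
\qquad
L_N(g)=\log N+\E_{p_i}\log s_i .
\]

\subsection{A binary example}\label{sec:xor}

Take the \textsc{xor} example of \cite{symile}: $\x$ and $\y$ are independent fair bits and $\z=\x\oplus\y$, so $\TC=\log 2$. Give score $t$ to triples of even parity and $0$ to the rest. As $t\to\infty$,
\[
L_N(g)\to\log N-\E\log(1+K),
\]
where $K$ counts the negatives that form an even triple with the anchor.

It is tempting to replace the sum over negatives by its mean, as in the original approximate derivation of InfoNCE \cite{oord}. For $N=2$ this gives $\log\frac43$, while the true value is $\log\sqrt2$. The shortcut underestimates $L_N$, so it cannot show that $L_N\le\TC$.

It is also not enough that each negative has the right distribution. If all negatives are copies of one draw, then $K$ is $0$ or $N-1$ with equal probability. The limit is then $\frac12\log N$, which exceeds $\TC$ for $N\ge5$. A proof must therefore use something about the joint law of the candidates. Ours uses the symmetry of $q$.

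\section{Bounding total correlation term by term}

For $a\ge0$ and $b>0$, with $0\log0=0$,
\begin{equation}\label{eq:scalar}
a\log b\;\le\;a\log a+b-a .
\end{equation}
This is clear for $a=0$. For $a>0$ it is $\log t\le t-1$ at $t=b/a$, multiplied by $a$.

\subsection{Proving the multi-sample lower bound}

\begin{theorem}[Total Correlation Lower Bound \cite{symile}]\label{thm:main}
Every batch size $N$, position $i$ and scoring function $g$ satisfy
\[
\TC(\x,\y,\z)\;\ge\;\log N+\E_{p_i}\log\frac{\exp g(\x,\y_i,\z_i)}{\sum_{j=1}^N\exp g(\x,\y_j,\z_j)} .
\]
\end{theorem}

\begin{proof}
The weights $s_1,\dots,s_N$ sum to one, and $q$ is symmetric in the candidates, so $\E_q s_i=1/N$. Put $a=r_i$ and $b=Ns_i$ in \eqref{eq:scalar} and average under $q$, recalling that $r_iq=p_i$:
\[
\underbrace{\E_q\big[r_i\log(Ns_i)\big]}_{=\,L_N(g)}
\;\le\;
\underbrace{\E_q\big[r_i\log r_i\big]}_{=\,\TC}
+\underbrace{\E_q\big[Ns_i\big]}_{=\,1}
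-\underbrace{\E_q\big[r_i\big]}_{=\,1}. \qedhere
\]
\end{proof}

The proof for $M$ modalities is identical. Appendix~\ref{app:main} records it and checks that all four means exist.

\paragraph{More negatives.}
The proof uses the weights only through $\E_q s_i=1/N$, so it applies to other symmetric sets of candidates. For example, draw the batch from \eqref{eq:batch} and score all $N^2$ pairs $(\y_j,\z_k)$. Permuting the $\y$'s and the $\z$'s separately preserves $q$, so each softmax weight has mean $1/N^2$. The same four terms give
\[
\TC(\x,\y,\z)\;\ge\;2\log N+\E_{p_i}\log\frac{\exp g(\x,\y_i,\z_i)}{\sum_{j,k=1}^N\exp g(\x,\y_j,\z_k)} .
\]

\subsection{Optimal scoring functions}

Let $R=r_1+\dots+r_N$. Taking $b=Rs_i$ in place of $b=Ns_i$ shows which $g$ is best and how large a gap remains.

\begin{lemma}[Optimal Scoring Functions]\label{lem:opt}
For $N\ge2$, the supremum of $L_N(g)$ over $g$ is $L_N^*=\E_{p_i}\log(Nr_i/R)$. A scoring function attains it exactly when $g=\log r+c(\x)$ for some function $c$, almost everywhere under the product of marginals. Moreover, $L_N^*\to\TC$ as $N\to\infty$.
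\end{lemma}

The proof is in Appendix~\ref{app:opt}. Lemma~3.2 of \cite{symile} has a constant in place of $c(\x)$. With one anchor, $c$ is arbitrary because it cancels in the softmax, as is well known for InfoNCE \cite{ma,poole}. It becomes constant when each modality serves as the anchor in turn.

\subsection{Sufficient statistics}

Symile uses encoders with values in $\mathbb{R}^D$ and a temperature $\tau>0$. It scores a triple by
\[
g(\x,\y,\z)=\frac1\tau\sum_{d=1}^D f_{\x}(\x)_d\,f_{\y}(\y)_d\,f_{\z}(\z)_d
\]
and maximizes the average of $L_N(g)$ over the choices of anchor. Call the encoders \emph{optimal} if this $g$ maximizes that average among all scoring functions. The proof in \cite{symile} also uses optimality in this unconstrained sense.

\begin{theorem}[Sufficient Statistics \cite{symile}]\label{thm:suff}
Let $N\ge2$ and let the encoders be optimal. Given the element-wise product of the representations of any set of modalities, that set is independent of the other modalities. For instance,
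\[
\y\indep(\x,\z)\mid f_{\x}(\x)\odot f_{\z}(\z)
\qquad\text{and}\qquad
(\y,\z)\indep\x\mid f_{\x}(\x).
\]
\end{theorem}

The proof is in Appendix~\ref{app:suff}. It also yields the conditional distribution used for zero-shot prediction in Theorem~3.4 of \cite{symile}.

\section{Related work}\label{sec:related}

\paragraph{Proofs through variational bounds.}
The closest work is that of Poole et al.\ \cite{poole}, whose argument Saporta et al.\ \cite{symile} adapt. They rewrite mutual information as the information between the anchor and the whole batch, apply the Nguyen--Wainwright--Jordan (NWJ) bound \cite{nwj} with a batch-dependent critic, and remove its last term by symmetry. Song and Ermon \cite{song} prove the analogous bound for any Kullback--Leibler divergence, from the variational representation of $f$-divergences and a proposition on exchangeable variables. Applied conditionally on the anchor, their result implies Theorem~\ref{thm:main}. Lawson et al.\ \cite{lawson} combine the Barber--Agakov bound \cite{ba} with an evidence lower bound for a resampling model.

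Our identity $\E_q[Ns_i]=1$ is the symmetry step of Poole et al. In statistics it says that $Ns_i$ is a soft-rank e-value \cite[Section~1.7]{ramdas}. Inequality \eqref{eq:scalar} is the classical Fenchel--Young inequality for $a\log a$, which underlies both Gibbs' inequality and the NWJ bound. Our proof can thus be reached from that of Poole et al.\ by replacing the NWJ bound with its pointwise source, after which the information of a batch never has to be considered.

\paragraph{Proofs through the position of the positive sample.}
Foster et al.\ \cite{foster} express the gap as a divergence involving a mixture over positions when the score is the log likelihood, and treat other scores in a separate theorem. Brekelmans et al.\ \cite{brekelmans} handle every score with a single divergence, between a target and a proposal on a space extended by a random index. Recent treatments pass through a multi-way Jensen--Shannon divergence \cite{ryu}, or shuffle the candidates and discard the information in the unlabeled list \cite{bittoken}.

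Table~\ref{tab:compare} lists what several of these proofs need. The saving over \cite{symile} is large. The saving over \cite{poole,song,brekelmans} is smaller, and comes from removing intermediate objects and results, since the underlying cancellation is the same.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{3.4cm}p{5.1cm}p{6.2cm}@{}}
\toprule
Proof & Inequalities invoked & Other steps or objects\\
\midrule
Saporta et al.\ \cite{symile} & Barber--Agakov, then a tangent bound on the logarithm & two batch lemmas, variational density, normalizer, random index\\
Poole et al.\ \cite{poole} & NWJ, derived there by the same two steps & mutual information of a batch, batch-dependent critic\\
Lawson et al.\ \cite{lawson} & Barber--Agakov, then an evidence lower bound & resampling model, variational posterior over its latent variables\\
Song and Ermon \cite{song} & variational form of $f$-divergences & separate exchangeability proposition\\
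Brekelmans et al.\ \cite{brekelmans} & non-negativity of a divergence & random index, extended target and proposal, bound on a log marginal\\
This paper & scalar inequality \eqref{eq:scalar}, once & the factorization $p_i=r_iq$\\
\bottomrule
\end{tabular}
\caption{Proofs of the contrastive bound for an arbitrary scoring function. All of them also use the symmetry of the candidates.}
\label{tab:compare}
\end{table}

\paragraph{Optimality and sufficiency.}
For two modalities, the optimal scores are known \cite{ma,poole,gupta}, as is the closing of the bound \cite{foster}. The Jensen step in Appendix~\ref{app:opt} is the approximation of \cite{oord}, used in the direction in which it is valid. The idea of reading sufficiency off the conditional density is from \cite{symile}.

\section{Conclusion}

Symile's lower bound on total correlation is the mean of one scalar inequality under the law that makes all entries of the batch independent. Changing one argument of that inequality identifies the optimal scoring functions, and from them tightness and sufficiency follow.

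\paragraph{Future work.}
In practice, Symile forms negatives by recombining other positive tuples in the batch. With three or more modalities, such batches generally do not have the law \eqref{eq:batch}, and neither the theorem of \cite{symile} nor our proof covers them. We do not know whether the bound holds for them.

\appendix

\section{The lower bound for any number of modalities}\label{app:main}

\subsection{Sampling procedure}

Let $(\m_1,\dots,\m_M)$, $M\ge2$, have law $P$ with marginals $P_\ell$, and put $Q=\bigotimes_\ell P_\ell$. If $P$ has no density with respect to $Q$, then $\TC=+\infty$ by definition and the lower bound is trivial. From here on, let $r=dP/dQ$, so that $\TC=\E_Q[r\log r]$.

Fix an anchor $\m_\gamma$. Write $\bu$ for a tuple of the other modalities and put $\nu=\bigotimes_{\ell\ne\gamma}P_\ell$. A batch is $(\m_\gamma,\bu_1,\dots,\bu_N)$. Under $p_i$, the tuple $(\m_\gamma,\bu_i)$ has law $P$ and the other $\bu_j$ are independent draws from $\nu$. Set
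\[
q=P_\gamma\otimes\nu^{\otimes N},\qquad
r_j=r(\m_\gamma,\bu_j),\qquad
s_j=\frac{\exp g(\m_\gamma,\bu_j)}{\sum_{k=1}^N\exp g(\m_\gamma,\bu_k)} .
\]
Since $P=rQ$, we have $p_i=r_iq$, as in \eqref{eq:batch}.

\subsection{Lower bound}

\begin{theorem}[Total Correlation Lower Bound]\label{thm:general}
For all $N\ge1$, all $\gamma$ and $i$, and every measurable real-valued $g$,
\[
\TC(\m_1,\dots,\m_M)\;\ge\;L_N(g):=\log N+\E_{p_i}\log s_i .
\]
\end{theorem}

\begin{proof}
Swapping $\bu_i$ and $\bu_j$ preserves $q$ and exchanges $s_i$ with $s_j$. As $\sum_j s_j=1$, this gives $\E_q[Ns_i]=1$. By \eqref{eq:scalar},
\[
r_i\log(Ns_i)\le r_i\log r_i+Ns_i-r_i ,
\]
and averaging under $q$ gives $L_N(g)\le\TC+1-1$.
\end{proof}

All four means exist. The left side is at most the integrable function $r_i\log N$, the term $r_i\log r_i$ is at least $-1/e$, and the last two terms are integrable. The cases $L_N(g)=-\infty$ and $\TC=+\infty$ are therefore included.

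\section{Optimal scoring functions and closing the bound}\label{app:opt}

Keep the notation of Appendix~\ref{app:main}. Put $R=\sum_j r_j$ and $L_N^*=\E_q[r_i\log(Nr_i/R)]$, where a term with the factor $r_i$ is zero when $r_i=0$. This mean is finite, because $|r_i\log(r_i/R)|\le R/e$ and $\E_qR=N$.

\begin{lemma}[Optimal Scoring Functions]\label{lem:general}
Let $N\ge2$.
\begin{enumerate}
\item[(a)] $\sup_g L_N(g)=L_N^*$, and $L_N(\log(r+\varepsilon))\ge L_N^*-N\varepsilon$ for every $\varepsilon>0$.
\item[(b)] $L_N(g)=L_N^*$ if and only if $g=\log r+c(\m_\gamma)$ $Q$-almost surely for some real function $c$.
\item[(c)] $L_N^*\to\TC$ as $N\to\infty$. If $\TC<\infty$, then $0\le\TC-L_N^*\le\E_P\log(1+r/N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta(a,b)=a\log(a/b)+b-a$ be the slack in \eqref{eq:scalar}, with $\Delta(0,b)=b$ for $b\ge0$. It is non-negative and vanishes only when $a=b$. Pointwise,
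\[
r_i\log(Ns_i)=r_i\log\frac{Nr_i}{R}+Rs_i-r_i-\Delta(r_i,Rs_i).
\]
Since $R$ is symmetric in the candidates, $\E_q[Rs_i]=\E_q[R]/N=1$. Hence
\begin{equation}\label{eq:slack}
L_N(g)=L_N^*-\E_q\,\Delta(r_i,Rs_i).
\end{equation}
Also, $P$ and $Q$ have the same anchor marginal, so
\begin{equation}\label{eq:one}
\int r(\m_\gamma,\bu)\,\nu(d\bu)=1\quad\text{for $P_\gamma$-almost every }\m_\gamma .
\end{equation}

(a) Equation \eqref{eq:slack} gives $L_N(g)\le L_N^*$. For $g=\log(r+\varepsilon)$ we have $s_i\ge r_i/(R+N\varepsilon)$, so
\[
r_i\log(Ns_i)\ge r_i\log\frac{Nr_i}{R}-r_i\log\Big(1+\frac{N\varepsilon}{R}\Big)\ge r_i\log\frac{Nr_i}{R}-N\varepsilon .
\]
Now average under $q$.

(b) By \eqref{eq:slack}, equality holds exactly when $r_i=Rs_i$ $q$-almost surely. A score of the stated form satisfies this. Conversely, if $r_i=Rs_i$ almost surely, then by symmetry $r_j=Rs_j$ almost surely for every $j$. The function $h=re^{-g}$ then satisfies $h(\m_\gamma,\bu_1)=h(\m_\gamma,\bu_2)$ $q$-almost surely. By Fubini's theorem, for almost every anchor, $h(\m_\gamma,\cdot)$ is $\nu$-almost surely constant. This constant is positive by \eqref{eq:one}, and we write it as $e^{-c(\m_\gamma)}$.

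(c) Under $p_i$, given $(\m_\gamma,\bu_i)$, the mean of $R$ is $r_i+N-1$ by \eqref{eq:one}. Conditional Jensen gives
\[
L_N^*\ge\E_P\log\frac{Nr}{r+N-1}\ge\E_P\Big[-\log\Big(\frac1N+\frac1r\Big)\Big].
\]
The last integrand increases to $\log r$ as $N\to\infty$. It is at least $-1/r$, and $\E_P[1/r]\le1$, so its mean tends to $\TC$ by monotone convergence. Theorem~\ref{thm:general} and (a) give $L_N^*\le\TC$, which proves the limit. The same integrand equals $\log r-\log(1+r/N)$, which gives the estimate.
\end{proof}

\section{Sufficient statistics for every subset}\label{app:suff}

\begin{theorem}[Sufficient Statistics]
Let $N\ge2$, let $f_1,\dots,f_M$ be measurable encoders into $\mathbb{R}^D$, and let $g=\tau^{-1}\sum_d\prod_\ell f_\ell(\m_\ell)_d$. Suppose that $g$ maximizes the average of $L_N$ over the $M$ anchors among all measurable real-valued scores. For a non-empty proper subset $S$ of the modalities, with complement $T$, put $v_S=\bigodot_{\ell\in S}f_\ell(\m_\ell)$. Then
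\[
\m_T\indep\m_S\mid v_S .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:general}(a), the scores $\log(r+\varepsilon)$ approach the finite supremum for all anchors at once. So $g$ attains the supremum for each anchor. By Lemma~\ref{lem:general}(b), $g-\log r$ is $Q$-almost surely both a function of $\m_1$ and a function of $\m_2$. These are independent under $Q$, so $g-\log r$ is almost surely constant, and $dP\propto e^g\,dQ$.

Define $v_T$ in the same way as $v_S$, so that $g=v_S^\top v_T/\tau$, and put $Q_T=\bigotimes_{\ell\in T}P_\ell$. Then
\[
P(d\m_T\mid\m_S)=\frac{\exp(v_S^\top v_T/\tau)\,Q_T(d\m_T)}{\int\exp(v_S^\top v_T/\tau)\,Q_T(d\m_T)} .
\]
The denominator is positive, and it is almost surely finite because $e^g$ is $Q$-integrable. The right side depends on $\m_S$ only through $v_S$, which is the claimed conditional independence.
\end{proof}

\end{document}
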